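\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newcommand{\disk}{\mathbb{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rs}[1]{r^{\mathrm{safe}}_{#1}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1:}}

\title{Guaranteed Encapsulation of Well-Separated Targets\\
by Minimalistic Robots with a Single Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sinhmar and Kress-Gazit gave conditions for synchronous memoryless robots with at least three noiseless intensity sensors to eventually surround static targets in a convex arena. We give a control law that needs one sensor. If the signal ranges exceed explicit thresholds and the start respects the clearances they induce, the law is safe under asynchronous activation, arbitrary positive multiplicative noise on the robot and boundary signals, and limited noise on the target signal. It meets the earlier bound on the number of robots per target, and a larger bound when the encapsulation ring is wide enough. If the targets are separated from each other and from the boundary by a distance linear in the swarm size, all are encapsulated almost surely; linear distance from the boundary is necessary in the worst case. A separation independent of the swarm size suffices for synchronous robots that start with a small extra spacing, outside sufficiently large target influence regions. In that case the tuned law succeeds with probability $1-\delta$ in time polynomial in the swarm size, the arena diameter and $1/\delta$, for any fixed number of targets. With several targets, both results need either spare robots or captured targets that remain detectable as obstacles.
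\end{abstract}

\section{Introduction}
A minimalistic robot reacts to its current sensor readings and keeps no record of the past. It has no map, exchanges no messages and cannot locate its neighbors. Such robots are natural candidates for work at very small scales, where every additional sensor is expensive. A representative task is \emph{target encapsulation}: a prescribed number of robots must gather in a ring around each of several signal sources without colliding.

In this paper we ask how few sensors the task needs, how many robots can be brought into a ring, and how long this takes.

\head{Related work}
Sinhmar and Kress-Gazit \cite{SK1} introduced the model used here. Their guarantee (Lemmas V.2--V.5 of \cite{SK1}) is stated for synchronous robots with $p\ge3$ noiseless sensors. It requires the range $\beta_r$ of a robot's signal to lie in a narrow window. It also limits the number of robots per target to $n_0$, the number that fit on the outer circle of the ring without sensing each other. The conclusion is that all targets are eventually encapsulated; noise and asynchrony are examined by simulation. The same authors later treated moving targets \cite{SK2}, and overlapping target signals among obstacles \cite{SK3}. The analysis in \cite{SK3} again uses at least three noiseless sensors and the same window for $\beta_r$. We know of no bound on the completion time in this model. Hitting times of single chemotactic agents are studied, in a different model, in \cite{Har}.

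A single binary sensor has been used for aggregation \cite{Gauci}, where deadlocks can occur \cite{Day}. The rule of choosing a random heading and advancing only if a sensed region is empty appears in work on gathering \cite{Barel}, and resembles the Metropolis algorithm for hard disks \cite{Met}. Our safety inequality has the form used in barrier certificates \cite{Wang} and buffered Voronoi cells \cite{Zhou}, which take the positions of neighbors as input. From the hard-disk literature we borrow two observations: jams are absent when the number of disks times their radius is small compared with the container \cite{DLM}, and steps of finite length can escape from packings that infinitesimal steps cannot \cite{Hol}. Moving whichever robot is met first along a path is a standard device in unlabeled motion planning \cite{Adler}.

\head{Contribution}
We strengthen the guarantee of \cite{SK1} in four ways.
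(i) One sensor replaces three, and $\beta_r$ needs only a lower bound, which is sharp for one sensor (Lemma~\ref{safe}, Proposition~\ref{range}).
(ii) For rings that are wide enough, $n_0$ is replaced by a larger bound $n_1$ (Eq.~\eqref{cap}).
(iii) When the clearance around the targets is linear in the number of robots, encapsulation is almost sure under adversarial bounded-delay activation and the noise allowed in Section~\ref{prelim} (Theorem~\ref{as}).
(iv) With a clearance independent of the number of robots, a synchronous swarm finishes with high probability in polynomial time, for any fixed number of targets (Theorem~\ref{poly}). This needs tuned step probabilities, a sufficiently long target signal range, and a start outside that range with slightly more than the minimum spacing. There is no other limit on the density of the swarm.

Some of our hypotheses are stronger than those of \cite{SK1}. The smallest signal ranges we allow are somewhat larger, and we need more clearance around the targets. An extra hypothesis on the clearance or on the start is unavoidable (Proposition~\ref{jam}). Also, if there are several targets and they become undetectable after capture, we need spare robots. We do not treat moving targets or additional obstacles.

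\section{Preliminaries}\label{prelim}
\subsection{Environment and Robot Model}
The unit of length is the robot radius, so $r_r=1$. Distances to robots and targets refer to their centers, and $\disk(a,t)$ is the open disk of radius $t$ about $a$.

\head{Workspace and targets}
The arena $E\subset\mathbb R^2$ is compact and convex, with diameter $L$. It contains $m$ static targets $g$ with centers $c_g$. The \emph{ring} of $g$ is the set $\rs g\le|x-c_g|\le R$, where $R=r_g^{\mathrm{encap}}$.

\head{Robot}
There are $n$ memoryless robots. A robot with center $x$ and unit heading $u$ has one sensor, at $x+u$. (Further sensors are ignored. If the sensor is mounted elsewhere on the rim, the robot turns toward it when it steps.) Time is divided into rounds. In each round an adversary activates some of the robots, each robot at least once in any $\Delta$ consecutive rounds. The active robots read their sensors simultaneously, turn, and move straight by at most $d_{\max}$. The swarm is \emph{synchronous} if $\Delta=1$. The required distances from robots, targets and the boundary are $\rs r\ge2$, $\rs g\ge1$ and $\rs e\ge1$. They must hold throughout the motion.

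\head{Signal sources}
Targets, robots and the boundary emit signals of types $g$, $r$ and $e$. A source of type $s$ at distance $t$ contributes $B_s(t)$, which is positive for $t<\beta_s$ and zero otherwise. The reading $z_s$ is the sum of these contributions (an integral for the boundary), multiplied by a positive noise factor. A robot does not sense itself. The adversary chooses noise factors and activations knowing the past, but not the random draws still to be made. We write $\beta=\beta_r$.

\begin{assum}\label{A1}
$\sigma:=\sqrt{\beta^2-1}\ge\rs r$ and $\beta_e\ge\rs e$.
\end{assum}

\head{Target encapsulation}
A target is \emph{live} until a round ends with exactly $n_g\ge1$ robots in its ring. It is then \emph{captured}. As in \cite{SK1}, its signal stops, and the robots in its ring are \emph{frozen} but keep emitting. All other robots are \emph{mobile}. We consider two conventions. A \emph{silent} captured target emits nothing, as in \cite{SK1}, and no distance from it is required. A \emph{fenced} captured target emits a signal of type $e$ with range $\sqrt{R^2+1}$, so it can still be avoided.

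\begin{assum}\label{A2}
There are a threshold $I\ge0$ and radii $b\le b'$ such that $z_g>I$ whenever a live target is closer than $b$ to the sensor, and $z_g\le I$ whenever all live targets are farther than $b'$. Moreover $\sigma_g:=\sqrt{b^2-1}\ge\rs g$ and $b'<\sigma_g+1$.
\end{assum}

This is the only restriction on noise. If $b=b'=\beta_g$, then $I=0$ works for all noise factors. Suppose instead that $B_g$ is strictly decreasing on its support, the factors lie in $[1-\nu,1+\nu]$, and at most $k$ targets are sensed at once. Then one can take $I=(1-\nu)B_g(b)$, provided $k(1+\nu)B_g(b')\le I$. In the noiseless setting of \cite{SK1}, where $k=1$, this allows $b'=b$.

\begin{assum}\label{A3}
With fenced targets, $n\ge\sum_gn_g$. With silent targets, $n\ge\max_gn_g+(m-1)P$, where $P=\lfloor(1+2R/\sigma)^2\rfloor$.
\end{assum}

By comparison of areas, at most $P$ points with mutual distances at least $\sigma$ fit in a closed disk of radius $R$. The spare robots make up for those that wander in among frozen robots and may be unable to leave. For one target, both conditions read $n\ge n_g$.

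Let $K$ be the compact convex set of points of $E$ at distance at least $\beta_e$ from $\partial E$. The \emph{clearance} $D$ is the largest radius for which the disks $\disk(c_g,D)$ are pairwise disjoint and contained in $K$. A configuration is \emph{admissible} if the robots lie in $K$, are at least $\sigma$ apart and at least $\sigma_g$ from live targets, and the mobile ones are at least $R$ from fenced targets. Admissible configurations are safe. If $\sigma=\rs r$, $\sigma_g=\rs g$ and $\beta_e=\rs e$, then every safe initial configuration is admissible.

\section{Problem Formulation}\label{problem}
We seek a memoryless law, common to all robots, that keeps the swarm safe and captures every target. Fix a step length $0<d\le\min(d_{\max},1/2)$ and put $\bar d=1-d$. Assume $2R\ge\beta+1$, which \cite{SK1} also needs for $n_0$ to be defined, and let
\begin{equation}\label{cap}
n_0=\frac{\pi}{\arcsin\frac{\beta+1}{2R}},\qquad
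n_1=\frac{\pi}{\arcsin\sqrt{\frac{\beta^2-\bar d^2}{4R(R-\bar d)}}}.
\end{equation}
We require each target to satisfy at least one of the conditions
\[
\text{(A)}\quad n_g\le n_0\ \text{ and }\ R^2>b'^2-1+d,
\qquad\qquad
\text{(B)}\quad n_g<n_1\ \text{ and }\ R>b'+\bar d .
\]
When $b'=b$ and $\sigma_g=\rs g$, condition (A) follows from the conditions $n_g\le n_0$ and $R\ge\rs g+2d_{\max}$ of \cite{SK1}.

Either condition gives $R>\sigma_g\ge1$ and hence $b'<R+1$. For $n_g\ge2$, either gives $2R\sin(\pi/n_g)\ge\sigma$. In particular $n_g\le P$.

\section{Approach}
A robot never estimates where a source is. It turns at random, and occasionally steps toward its own sensor if the readings there permit.

\subsection{Collision Avoidance}
A robot is \emph{clear} if $z_r=z_e=0$ and $z_g\le I$, and only clear robots step. For a robot in $K$, being clear implies that the sensor is in $K$, at least $\beta$ from other robots, at least $b$ from live targets and at least $\sqrt{R^2+1}$ from fenced targets. Distances from the sensor control distances from the moving center through the identity
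\begin{equation}\label{stewart}
|x+tu-y|^2=(1-t)|x-y|^2+t\,|x+u-y|^2-t(1-t).
\end{equation}

\subsection{Target Attraction}
A robot steps more often when $z_g>0$. These extra steps are directed at points of the influence region $\disk(c_g,\beta_g)$, so they draw the robot into that region and keep it there. If they are much more frequent than other steps, robots enter the region one at a time. Those inside then have time to form the ring before the region becomes crowded.

\subsection{Control for Each Robot}
Algorithm~\ref{alg} has parameters $\mu>0$ and $\lambda\ge0$ with $\lambda+\mu\le1/2$. An attempt whose test fails leaves the robot where it is.

\begin{algorithm}[h]
\caption{One activation of a mobile robot}\label{alg}
draw $\omega$ uniformly from $[0,1)$\;
\uIf{$\omega<\mu$}{\emph{slow attempt:} advance by $d$ if clear\;}
\uElseIf{$\omega<\mu+\lambda$}{\emph{fast attempt:} advance by $d$ if clear and $z_g>0$\;}
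\Else{turn on the spot by a uniformly random angle\;}
\end{algorithm}

\section{Safety and Liveness Guarantees}
Assumptions \ref{A1}--\ref{A3} and the conditions of Section~\ref{problem} hold throughout this section. A robot is \emph{loose} if its distance to every other robot is at least $\sqrt{\sigma^2+d^2}$.

\subsection{Safety: Collision Avoidance}
\begin{lemma}\label{safe}
From an admissible start, the configuration is admissible at every instant. If exactly one robot steps in a round, then it becomes loose, and all loose robots stay loose.
\end{lemma}
\begin{proof}
A stepping robot moves toward a point of $K$, so it stays in $K$. If $|x-y|^2\ge s^2$ and $|x+u-y|^2\ge s^2+1$, then Eq.~\eqref{stewart} gives $|x+tu-y|^2\ge s^2+t^2$ for $0\le t\le d$. Taking $s=\sigma_g$ and $s=R$ handles live and fenced targets. (At the moment of a capture, every robot that remains mobile is farther than $R$ from the target.) Taking $s=\sigma$ handles robots that stand still, and proves the second claim.

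Suppose robots at $x$ and $x+w$ both step, with headings $u_1$ and $u_2$. Put $h=|w|^2-\sigma^2\ge0$. Both are clear, so $2\ip w{u_1}\le h$ and $-2\ip w{u_2}\le h$. For all $t_1,t_2\in[0,d]$ it follows that
\[
|w-t_1u_1+t_2u_2|^2-\sigma^2\ge(1-t_1-t_2)h\ge0.\qedhere
\]
\end{proof}

\subsection{Absence of Deadlocks}
A step of one mobile robot, with all others standing still, is \emph{legal} if its sensor is in the interior of $K$, farther than $\beta$ from other robots, farther than $b'$ from live targets and farther than $\sqrt{R^2+1}$ from fenced targets. The robot is then clear for all allowed noise. A \emph{plan} is a finite sequence of legal steps with freely chosen headings. In constructing plans we ignore captures that might occur along the way. Put
\[
H=2\beta^2/d^2\ge8\beta^2,\qquad \eta=d^2/(5\beta).
\]
The first lemma says that loose robots cannot jam around an empty disk of radius $H$.

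\begin{lemma}\label{pull}
Let $x$ be a loose robot and $y$ another robot. Let the point $a$ satisfy either
\[
0<|x-a|\le H\le|y-a|\qquad\text{or}\qquad H\le|x-a|\le|y-a|.
\]
Then $|x+u-y|>\beta$ for every heading $u$ within angle $\eta$ of $a-x$.
\end{lemma}
\begin{proof}
The second case reduces to the first on replacing $a$ by the point of the segment $xa$ at distance $H$ from $x$. In the first case write $a-x=tv$ with $|v|=1$, and $w=y-x$. The claim is obvious if $|w|>H$. Otherwise $|w|^2(1-t/H)\le H^2-t^2$, and $|w-tv|\ge H$ gives
\[
2t\ip wv\le|w|^2+t^2-H^2\le t|w|^2/H .
\]
Hence $|w-v|^2\ge(1-1/H)(\sigma^2+d^2)+1\ge\beta^2+d^2/2>(\beta+\eta)^2$. Finally, $|u-v|\le\eta$.
\end{proof}

In the second case, a step with such a heading reduces the distance to $a$ by at least $d-d\eta\ge d/2$.

The \emph{core} of a target is $\disk(c_g,\sigma_g)$ while it is live and $\disk(c_g,R)$ afterwards. A mobile robot outside all cores is \emph{available}. Every other robot lies in the closure of the core of a captured target. A \emph{hole} is an open disk of radius $H$ in $K$ that meets no core and contains no robot center.

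\begin{lemma}\label{fetch}
Let $S$ be a set of loose available robots and $\gamma:[0,1]\to\mathbb R^2$ a path. Suppose that $\disk(\gamma(0),H)$ is a hole, that every $\disk(\gamma(t),H)$ would be a hole if $S$ were removed, and that a robot of $S$ is within distance $H$ of $\gamma(1)$. Then a plan brings one robot of $S$ to $\gamma(0)$, moves no other robot, and keeps the sensor in these disks. If $|S|=1$, the first hypothesis may be omitted.
\end{lemma}
\begin{proof}
Cut the path at the first $t$ for which a robot $x\in S$ is within $H$ of $a=\gamma(t)$. Every disk along the remaining path is a hole when $x$ is ignored.

Step $x$ straight toward $a$ until it is within $d$ of $a$. It stays loose, and by Lemma~\ref{pull} no robot blocks it. Its sensor is within $H-1$ of $a$. So the sensor is interior to $K$ and at distance at least $1$ from every core, which makes the steps legal.

Within $3d$ of any point of the path every heading is legal, because $H-3d-1>\beta$. Every displacement of length at most $2d$ is a sum of two steps. The robot can therefore reach $a$ exactly, and then visit points of the path at most $d$ apart until it reaches $\gamma(0)$.
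\end{proof}

Simultaneous steps can destroy looseness. With enough clearance it can be restored.

\begin{lemma}\label{loosen}
Let $\ell=n(\beta+1)$ and $D>2\ell+R+1$. From every admissible configuration, some plan makes all available robots loose.
\end{lemma}
\begin{proof}
By Lemma~\ref{safe} it suffices to find a plan that moves a given available robot $x$, since this reduces the number of available robots that are not loose.

Choose a heading $u$ such that $\ip{y-y'}u\notin d\mathbb Z$ for all distinct robots $y,y'$. This excludes finitely many headings. Make legal steps with heading $u$, by any robots, until none is possible. This terminates because $K$ is bounded. Suppose that $x$ has not moved.

If a robot $y'$ now blocks a robot $y$, that is $|y+u-y'|\le\beta$, then $|y'-y|\le\beta+1$ and $2\ip{y'-y}u\ge|y'-y|^2-\sigma^2\ge0$. By the choice of $u$ the inner product is positive. So following blockers from $x$ never repeats a robot. We arrive at a robot $y$ with
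\[
|y-x|\le\ell-1,\qquad\ip{y-x}u\ge0,
\]
which is either frozen or has a step that is illegal because of a target or the boundary. We now choose $u$ so that this is impossible.

Suppose $|x-c_g|\le\ell+R+1$ for some $g$. Take $u$ close to the direction of $x-c_g$. Both $y$ and $y+u$ lie in $\disk(c_g,D)$, so the boundary and the other targets play no role. A robot $y'$ frozen at $g$ has $|y'-c_g|\le R\le|x-c_g|$, and so $\ip{y'-x}u<0$ for $u$ close enough. Thus $y$ is mobile. Also
\[
|y+u-c_g|\ge\ip{x-c_g}u+1,
\]
and the right side is close to $|x-c_g|+1$. It therefore exceeds $b'$ if $g$ is live, and $\sqrt{R^2+1}$ if $g$ is captured.

Otherwise $y$ and $y+u$ are farther than $R+1$ from all targets, and only the boundary matters. Let $u$ point from $x$ to a point $a$ within distance $1$ of some target. Then $y+(a-x)$ is interior to $K$ and $|a-x|>1$. By convexity $y+u$ is interior to $K$.
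\end{proof}

\subsection{Liveness: Encapsulating All Targets}
For a compact convex $\Omega\subseteq K$, let $\Omega^-=\{a:\disk(a,H)\subseteq\Omega\}$, which is again convex. The \emph{yard} of a target is the closed disk of radius $3R+2H$ about it. \emph{Berths} of $\Omega$ are closed disks of radius $H$ in $\Omega^-$ that are disjoint from each other and from the yards. Fix
\begin{equation}\label{D0}
D_0\ge\max\{3R+6H,\ 8\pi\beta^2/(\eta d)\}
\end{equation}
so large that, for every integer $k\ge0$, a disk of radius $D_0+k$ about a single target has $P+k+1$ berths. This is possible because a square grid of spacing $3H$ supplies a number of berths quadratic in the radius. The constant $D_0$ depends only on $\beta$, $R$ and $d$.

\begin{lemma}\label{park}
Let $D\ge D_0$ and let $g$ be live. Let $\Omega$ be $K$, or a closed disk about $c_g$ with radius in $[D_0,D]$. Let $S$ be a set of loose available robots in $\Omega$ that includes all available robots interior to $\Omega$, and suppose $\Omega$ has $|S|+1$ berths.
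\begin{enumerate}
\item Some plan parks all robots of $S$ at centers of berths.
\item If $|S|\ge n_g$, some plan ends with $n_g$ robots closer than $R$ to $c_g$ and all others farther than $R$.
\end{enumerate}
Only robots of $S$ move, and their sensors are interior to $\Omega$ at each step.
\end{lemma}
\begin{proof}
(1) We show how to park one more robot. Remove from $\Omega^-$ the open $H$-neighborhoods of the cores and of the parked robots, and call the result $F$. The disks removed from $\Omega^-$ have disjoint closures contained in $\Omega^-$. So $F$ is path connected: follow a segment and detour along their boundary circles. An unparked robot of $S$ within $H$ of $\Omega^-$ is within $H$ of $F$. To see this, project it onto $\Omega^-$ if it is outside, or radially onto the boundary of a removed disk that contains it.

The interior of some berth is a hole, since there are more berths than robots in $S$. If an unparked robot is within $H$ of $\Omega^-$, apply Lemma~\ref{fetch} to the unparked robots of $S$ and a path in $F$ from the center of that berth.

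Otherwise all unparked robots are farther than $H$ from $\Omega^-$, which can happen only for $\Omega=K$. Let $x$ be one nearest to $\Omega^-$, with nearest point $a$. Step $x$ toward $a$ until it is within $H$ of $a$. Its sensor is interior to $K$ by convexity. The other unparked robots do not block it, by Lemma~\ref{pull}. Cores and parked robots lie in $\Omega^-$, more than $H$ away. The previous case now applies.

(2) Park all of $S$. Choose $R'<R$ close to $R$, and $t_0,t_1\in R'+d\mathbb N$ with $3R\le t_0<3R+d$ and $t_0+H\le t_1<t_0+H+d$. We first place $n_g$ robots, one at a time, at the vertices of a regular polygon of circumradius $t_0$ about $c_g$. If $n_g=1$, all checks below between two vertices are vacuous.

By Lemma~\ref{fetch} for a single robot, a parked robot can reach the point at radius $t_1$ on the ray through a vertex. The path in $\Omega^-$ detours around $\disk(c_g,t_1)$, the other yards and the other occupied berths. The robot then walks radially to radius $t_0$. It stays at least $2t_0\sin(\pi/n_g)\ge3\sigma>\beta+1$ from the vertices already filled, and its sensor stays at least $3R-1>b'$ from $c_g$. During this walk and the steps below, the sensor is in the yard, and so at least $H$ from all robots not used for the polygon.

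Next we shrink the polygon in laps. In a lap, its robots make the same step up to rotation, one after another, and the circumradius changes from $t$ to $t'$. When a robot steps, each of the others is at its old or its new vertex.

Under (B), take radial steps until $t'=R'$. The sensor is at radius $t'-\bar d$, and the other robots are at radius at least $t'$. Its squared distance from them is at least
\[
\bar d^2+4R'(R'-\bar d)\sin^2(\pi/n_g).
\]
For $R'$ close to $R$ this exceeds $\beta^2$, because $n_g<n_1$. Also $R'-\bar d>b'$. So all steps are legal.

Under (A), take nearly tangential steps with $t'=t-\epsilon$, where $\epsilon<d/2$ is small and $(t_0-R)/\epsilon\notin\mathbb Z$. Stop once $t'<R$, so that $t>R$ in every lap. By Eq.~\eqref{stewart}, the squared distance from the sensor to $c_g$ is
\[
t^2+1-d-(t^2-t'^2)/d\ \ge\ R^2+1-d-2t_0\epsilon/d\ >\ b'^2 .
\]
The sensor is at distance $1$ from the robot's old vertex, so at least $2t\sin(\pi/n_g)-1>\beta$ from the other old vertices. It is at distance $\bar d$ from the robot's new vertex, so at least $2t'\sin(\pi/n_g)-\bar d\ge\beta+d-2\epsilon>\beta$ from the other new vertices. Again all steps are legal.
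\end{proof}

\begin{lemma}\label{robust}
Suppose every configuration in a compact family has a plan that ends in a given open set of configurations and keeps the sensors in a given open region. Then there are $N$ and $\alpha\in(0,1)$ such that every configuration in the family has such a plan with at most $N$ steps, which remains such a plan when each heading is changed by at most $\alpha$.
\end{lemma}
\begin{proof}
For a fixed sequence of moving robots, the requirements are open conditions on the initial positions and the headings. So each plan works, with some tolerance, on a neighborhood of its initial configuration. Take a finite subcover.
\end{proof}

\begin{theorem}\label{as}
Let Assumptions \ref{A1}--\ref{A3} and the conditions of Section~\ref{problem} hold, and let $D\ge D_0+2n(\beta+1)$. For every admissible start, every $\Delta$ and every adversary, Algorithm~\ref{alg} keeps the swarm safe and captures all targets almost surely. The completion time has an exponentially decaying tail, and in particular a finite mean.
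\end{theorem}
\begin{proof}
Safety is Lemma~\ref{safe}. Consider an admissible configuration with a live target $g$. Apply Lemma~\ref{loosen}. A captured target $g'$ makes at most $P$ robots unavailable if it is silent, and exactly $n_{g'}$ if it is fenced. By Assumption~\ref{A3}, at least $n_g$ robots are available. Since $K$ has $n+1$ berths, Lemma~\ref{park} extends the plan to one that fills the ring of $g$.

There are finitely many choices of captured targets and of the robots frozen at each. For each choice, the admissible configurations with frozen robots in their rings form a compact set. Lemma~\ref{robust} gives $N$ and $\alpha$ valid for all of them.

The swarm performs one step of a plan within $2\Delta$ rounds if three things happen: the designated robot turns to within $\alpha$ of the planned heading at its next activation, it makes a slow attempt at the activation after that, and meanwhile all other active robots only turn. Given any past, this has probability at least $2^{-2\Delta n}\mu\alpha/\pi$. So with probability at least $(2^{-2\Delta n}\mu\alpha/\pi)^N$, within $2\Delta N$ rounds the plan is completed or a capture interrupts it. In both cases a target is captured. Only $m$ captures are needed, which gives the tail bound.
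\end{proof}

\subsection{Time to Encapsulation}
Put $J=1$ if $m=1$ or captured targets are fenced, and $J=L$ otherwise. Below, $C$ and $q$ denote large and small positive constants that may change from line to line. They depend only on $\beta,\beta_g,b,b',R,d$, and not on $n$, $m$ or $E$.

\begin{theorem}\label{poly}
Let Assumptions \ref{A1}--\ref{A3} and the conditions of Section~\ref{problem} hold. Let the swarm be synchronous, $\beta_g\ge D_0$ and $D\ge\beta_g+D_0$. Suppose the start is admissible, with all robots loose and at least $\beta_g+1$ from every target. For each $\delta\in(0,1)$ there are $\lambda$ and $\mu$, depending only on $n,m,L,J,\delta$ and the parameters listed above, for which Algorithm~\ref{alg} is always safe and, with probability at least $1-\delta$, captures all targets within
\[
\bigl((CJ)^m\,nL^4/\delta\bigr)^{12}
\]
rounds.
\end{theorem}

We first study a continuous-time \emph{serial process}. Each robot has a slow Poisson clock of rate $1$ and a fast one of rate $\Lambda\ge2$, all independent. When a clock ticks, its robot, if mobile, takes a fresh uniform heading and makes the corresponding attempt. By Lemma~\ref{safe} all robots stay loose.

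A \emph{member} of a live target is a robot closer than $\beta_g+1$ to it. An \emph{outsider} is an available robot that is not a member of any live target. Only members step on fast ticks, and by convexity such steps never increase $\max(|x-c_g|,\beta_g)$. A live target is \emph{quiet} if it has fewer than $n_g$ members, all within $\beta_g$ of it. A configuration is quiet if all live targets are. The initial configuration is quiet. Fix $0<\xi\le\eta$.

\begin{lemma}\label{chamber}
Let $g$ be live, and let the slow clocks be switched off.
\begin{enumerate}
\item If $g$ is quiet, then with probability at least $q$ all its members are within $\beta_g-H$ of $c_g$ after time $1/\Lambda$.
\item Suppose $g$ has at most $n_g$ members, one within $\beta_g+1-\xi$ of $c_g$ and the rest within $\beta_g$. Then $g$ becomes quiet or captured in expected time at most $C/(\xi\Lambda)$.
\end{enumerate}
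\end{lemma}
\begin{proof}
Apply Lemma~\ref{park} with $\Omega$ the closed disk of radius $\beta_g$ about $c_g$, which has $P+1$ berths, and $S$ the members in $\Omega$. The sensors are interior to $\Omega$, so the steps can be made on fast ticks. Only robots within $\beta_g+\beta$ of $c_g$ affect legality. There are at most $C$ of them, and their configurations form compact families that do not depend on $n$, $m$ or $E$. By Lemma~\ref{robust} the plans have length at most $C$ and tolerance at least $q$. With probability at least $q$, the members' fast ticks in an interval of length $1/\Lambda$ are exactly those of such a plan. Berth centers are within $\beta_g-2H$ of $c_g$, so this proves (1).

For (2), suppose a member lies beyond $\beta_g$. First bring the others within $\beta_g-H$, as above. Then let the outer member step inward until it is in $\Omega$. Its first heading is to be within angle $\xi$ of the direction to $c_g$, and later ones within $\eta$. Each step gains at least $d/2>\eta$, so the sensor is always interior to $\Omega$. The other members are too far away to block it, and non-members do not block it by Lemma~\ref{pull}. At most $\lceil2/d\rceil$ steps are needed. Now $g$ is quiet, or it has $n_g$ members in $\Omega$ and Lemma~\ref{park}(2) applies.

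Thus $g$ becomes quiet or captured within time $3/\Lambda$ with probability at least $q\xi$. Fast steps preserve the hypothesis of (2), so the trial can be repeated.
\end{proof}

An \emph{admission} occurs when an outsider becomes a member. A \emph{failure} occurs when a slow clock ticks in a configuration that is not quiet, or when a slow step ends at a distance in $(\beta_g+1-\xi,\beta_g+1)$ from a live target. Before the first failure, members remain members until they freeze, and no target has more than $n_g$ members. Hence there are at most $\sum_gn_g\le mP$ admissions.

A \emph{search} starts at time $0$, and again when the configuration first becomes quiet after an admission, if a target is still live. It ends at the next admission or failure. No capture occurs during a search. By Assumption~\ref{A3} there is always an outsider: a given live target $g$ has fewer than $n_g$ members, and each other target $g'$ accounts for at most $P$ non-outsiders, or at most $n_{g'}$ with fences.

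The next lemma shows that crowding cannot stall a search.

\begin{lemma}\label{search}
Given the past, the expected duration of a search is at most $(CJ)^mL^4$.
\end{lemma}
\begin{proof}
Put the origin at a live target. Let $x$ be an outsider currently nearest to the origin, and let $r=|x|$ and $W=\beta_g+H$. The function
\[
\psi(t)=4L^2\log t-t^2
\]
is nonnegative, increasing and concave on $[2,\sqrt2L]$, and $2L\le\psi'\le4L^2$ on $[2,L]$. We consider three situations and then combine them.

\emph{Step 1: $x$ is farther than $W$ from all targets.}
We show that $\psi(r)$ has drift at most $-q/L$. Ticks of other robots cannot increase $r$, so consider a slow tick of $x$. After it, $x$ is still an outsider. All robots within $\beta+1$ of $x$ are outsiders as well.

Measure the heading $u$ by its angle $\theta$ from $-x$, and put $\eta_r=\min(\eta,W/r)\ge q/L$. If $|\theta|\le\eta_r$, then $|x+ru|\le W$, so $x+u\in K$ by convexity. By Lemma~\ref{pull} the robot is then clear, and $r$ falls by at least $d/2$.

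Suppose a robot $y$ within $\beta+1$ of $x$ has $\ip{y-x}x<0$. Then $|y|^2\le r^2+4\beta^2$, so no step of $x$ can increase $r$ by more than $2\beta^2/r$. By Eq.~\eqref{D0}, $r\eta_r\ge\eta W\ge8\pi\beta^2/d$. The expected change of $r$ is therefore at most
\[
\frac{2\beta^2}r-\frac{\eta_r}\pi\cdot\frac d2\le-\frac{\eta_rd}{4\pi},
\]
and the claim follows from the concavity of $\psi$.

Suppose there is no such $y$. A robot at $x+w$ blocks the headings with $2\ip uw>|w|^2-\sigma^2$. A supporting half-plane $\{v:\ip v\nu\le h\}$ of $K$, with $|\nu|=1$, blocks those with $\ip u\nu>h-\ip x\nu$. It blocks some heading only if $\ip x\nu>h-1\ge D-1>0$. So the blocked headings form a union of open arcs, each of half-width at most $\pi/2$ and centered at an angle of at least $\pi/2$ from $-x$.

Consider $\theta\in[0,\pi]$; the other half circle is treated in the same way. If such an arc contains some $\theta\le\pi/2$, it contains $[\theta,\pi-\theta]$. Hence there is $\theta_0\in[\eta_r,\pi/2]$ such that $[0,\theta_0)$ is unblocked and $(\theta_0,\pi-\theta_0)$ is blocked. Let $f(\theta)=\psi(|x+du|)-\psi(r)$, which is nonnegative for $\theta\ge\pi/2$. The integral of $f$ over the unblocked angles is at most
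\[
\int_0^{\theta_0}\bigl(f(\theta)+f(\pi-\theta)\bigr)\,\mathrm d\theta
=2L^2\int_0^{\theta_0}\log\frac{(r^2+d^2)^2-4r^2d^2\cos^2\theta}{r^4}\,\mathrm d\theta-2d^2\theta_0 .
\]
The logarithm is increasing on $[0,\pi/2]$, and its integral over that interval is zero by the mean value property of $\log|\cdot|$. Its integral over $[0,\theta_0]$ is thus nonpositive. The displayed quantity is at most $-2d^2\eta_r$, which proves the claim.

\smallskip
If $x$ is within $W$ of a target, we follow the process through a short \emph{block} of time. A robot is \emph{watched} while it is within $W+4H$ of that target. At most $C$ robots are watched at once, and $W+4H<D$. A robot that steps in from outside stays beyond $W+3H$ until its next slow tick.

\emph{Step 2: $x$ is within $W$ of a captured target $c_k$.}
Put $\ell_k=|c_k|-W$, so that $r\ge\ell_k$. Let $a$ be the point at distance $W+H$ from $c_k$ on the segment from $c_k$ to the origin. Then $\disk(a,H)\subseteq\disk(0,\ell_k)$ contains no outsider, and it is a hole. Join $a$ to a point within $H$ of $x$ by a path in the annulus $R+H\le|v-c_k|\le W+H$. By Lemma~\ref{fetch}, a plan brings an outsider to $a$, with its sensor in $\disk(c_k,W+2H)$.

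Only robots within $W+3H$ of $c_k$ affect this plan. Up to a rigid motion, their configurations form compact families independent of $n$, $m$ and $E$. Apply Lemma~\ref{robust}, with the goal of ending closer than $1$ to $a$. The block lasts until the plan is complete or a watched slow tick deviates from it. Its expected duration is at most $C$. With probability at least $q$ it ends with $r\le\ell_k-1$, or the search ends during it.

\emph{Step 3: $x$ is within $W$ of a live target $g$.}
Let $x'$ be an outsider nearest to $c_g$. Call a watched slow tick \emph{good} if it belongs to $x'$, its heading is within $\eta$ of $c_g-x'$, and at that moment either $g$ is not quiet or all its members are within $\beta_g-H$ of $c_g$.

The next watched slow tick is good with probability at least $q$. Indeed, fix $t\in[1/2,1]$. With probability at least $q$, there is no watched slow tick before time $t$ and the condition on $g$ holds at time $t$. To obtain the latter, use Lemma~\ref{chamber}(1) if $g$ is quiet at time $t-1/\Lambda$, and otherwise require that no member has a fast tick in the remaining time. Unwatched robots do not interfere with either event. Now integrate over $t$ against the rate $\eta/\pi$ of suitable ticks of $x'$.

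A good tick either is a failure or, by Lemma~\ref{pull}, brings $x'$ at least $d/2$ closer to $c_g$. So $\lceil2H/d\rceil$ consecutive good ticks end the search. The block lasts until the search ends or a watched slow tick is not good. Its expected duration is at most $C$, and it ends the search with probability at least $q$.

\emph{Step 4: a potential.}
During a block that does not end the search, $r$ increases by at most $CJ$. For $J=L$ this is trivial. For $J=1$, the robot $x$ makes at most $C$ steps and remains an outsider.

Number the captured targets so that $\ell_1\le\dots\le\ell_j$, where $j\le m-1$. For $\Gamma\ge2$ let
\[
V=4L^2\Gamma^m+\psi(r)+\sum_{k=1}^j\Gamma^{m-k}\psi(\min(r,\ell_k))
\]
during the search, and $V=0$ once it has ended. Each term of the sum is a concave nondecreasing function of $\psi(r)$. So in the situation of Step 1, $V$ has drift at most $-q/L$.

In a block at $c_k$, the terms with index at most $k$ start at their maxima. The remaining nonconstant terms have total weight at most $2\Gamma^{m-k-1}$, and their slope to the right of $\ell_k$ is at most $\psi'(\ell_k)$ per unit weight. With probability at least $q$, term $k$ falls by at least $\Gamma^{m-k}\psi'(\ell_k)$, or $V$ falls by more because the search ends. The expected change of $V$ is at most $\Gamma^{m-k-1}\psi'(\ell_k)(2CJ-q\Gamma)$. In a block at a live target it is likewise at most $4L^2\Gamma^{m-1}(2CJ-q\Gamma)$. Take $\Gamma$ to be a large constant times $J$, so that both bounds are at most $-1$.

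Blocks have expected duration at most $C$. Hence, for small $q$, the process $V+qt/L$, observed outside blocks and stopped when the search ends, is a nonnegative supermartingale. The expected duration is at most $CL\max V\le C\Gamma^mL^3\log L\le(CJ)^mL^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{poly}]
Safety is Lemma~\ref{safe}. In the serial process, stopped at the first failure, there are at most $mP$ searches, and slow ticks have total rate $n$. By Lemma~\ref{search}, the expected number of slow ticks during searches is at most $Q=(CJ)^mnL^4$. Put $X=Q/\delta$.

Consider a slow tick in a quiet configuration. For its step to end in the band of width $\xi$ that defines a failure, the cosine of the angle between the heading and the direction to the target must lie in an interval of length $C\xi$. This has probability at most $C\sqrt\xi$. Otherwise at most one target ceases to be quiet, and Lemma~\ref{chamber}(2) applies to it. The probability that another slow tick comes before the configuration is quiet again is at most $Cn/(\xi\Lambda)$. The first failure must arise in one of these two ways, so
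\[
\Pr(\text{failure})\le CQ\bigl(\sqrt\xi+n/(\xi\Lambda)\bigr)\le\delta/8
\]
for $\xi=qX^{-2}$ and $\Lambda=CnX^3$ with suitable constants.

Without a failure all targets are captured, and every slow tick before the last capture belongs to a search. By Markov's inequality, searches contain more than $8X$ slow ticks with probability at most $\delta/8$. The number of ticks of both kinds up to slow tick number $\lfloor8X\rfloor+1$ has mean at most $9X(1+\Lambda)$. By Markov's inequality again, with probability at least $1-\delta/2$ all targets are captured within the first
\[
M=\lceil36X(1+\Lambda)/\delta\rceil\le CX^5
\]
ticks.

Now run Algorithm~\ref{alg} with $\lambda=\Lambda\mu$ and $\lambda+\mu=\delta/(12Mn)$. Let frozen robots make dummy draws. Say there is a \emph{clash} if one of the first $M$ attempts occurs in round $1$, or has another attempt in the same or the next round. A clash has probability at most $3Mn(\lambda+\mu)=\delta/4$.

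Whether there is a clash depends only on the numbers of attempts in the rounds. Condition on these numbers, with no clash. The first $M$ attempts are then made one at a time by independent uniformly chosen robots, and are independently fast or slow with odds $\Lambda:1$. Each attempt by a mobile robot uses a fresh uniform heading, drawn in the preceding round. These attempts therefore form the first $M$ ticks of a serial process.

The round of attempt number $M$ has mean at most $12M^2/\delta+1$. It exceeds $52M^2/\delta^2\le CX^{12}$ with probability at most $\delta/4$. Adding the three error probabilities and enlarging $C$ completes the proof.
\end{proof}

\section{Analysis of Swarm Behavior}
We now examine how much room for improvement the conditions leave.

\head{Effect of $n_g$}
Since $2R\ge\beta+\bar d$, we have $(\beta^2-\bar d^2)R/(R-\bar d)\le(\beta+\bar d)^2<(\beta+1)^2$. Hence $n_1>n_0$ for the same $\beta$ and $R$. Suppose $\sigma=\rs r$, and let $R\to\infty$ and $d\to0$. Then $n_1\sim2\pi R/\rs r$, which is asymptotically the largest number of robots that fit safely on the outer circle. For example, take $\rs r=2$, $\beta=\sqrt5$, $R=10$ and $d=0.1$. The bound of \cite{SK1} allows $19$ robots, condition (B) allows $29$, and at most $31$ fit on the circle.

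\head{Effect of the range $\beta_r$}
With one sensor, the bound on $\beta_r$ in Assumption~\ref{A1} cannot be lowered. A law that never moves on zero readings fails when all robots start out of range of every source. Every other law is covered by the following.

\begin{proposition}\label{range}
Let $s=\rs r$ and $\beta_r<\sqrt{s^2+1}$. Suppose a memoryless one-sensor law moves with positive probability when all readings are zero. Then it violates safety with positive probability from some safe configuration of two synchronous robots far from the targets and the boundary.
\end{proposition}
\begin{proof}
Put one robot at the origin with its sensor at $u$. Let $v$ be in the support of the direction of its nonzero moves. Take a unit vector $w\perp v$ with $\ip wu\le0$, so that $|sw-u|>\beta_r$. Rotate $w$ slightly so that also $\ip wv>0$. Put the second robot at $sw$, with its sensor at $sw-u$. All readings are zero. With positive probability the robots move in directions close to $v$ and $-v$, and their distance drops below $s$ at once.
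\end{proof}

\head{Effect of the clearance}
A circle of robots pressed against the boundary can lock in place.

\begin{proposition}\label{jam}
Let $s=\rs r$. For all large $n$ there is a circular arena, with one target at its center and with safe region a disk of radius greater than $ns/(2\pi)$, that has the following property. From a nonempty open set of safe configurations, no continuous safe motion brings any robot into the ring.
\end{proposition}
\begin{proof}
Let $\rho=s/(2\sin(\pi/n))>ns/(2\pi)$ and $\epsilon=s^2/(2\rho)$. Consider $n$ points, at least $s$ apart, in the annulus $\rho-\epsilon\le|x|\le\rho$. Take two that are consecutive in angle, with angular gap $\phi$ and smaller radius $\rho-h$. If $\phi\le2\pi/n$, their squared distance is at most
\[
h^2+4\rho(\rho-h)\sin^2(\phi/2)\le h^2+s^2(1-h/\rho)\le s^2,
\]
with equality only if $h=0$ and $\phi=2\pi/n$. So every gap is at least $2\pi/n$. The gaps sum to $2\pi$, so all equal $2\pi/n$, and all points have radius $\rho$.

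By compactness there is $\rho'>\rho$ such that no $n$ points at least $s$ apart in the closed disk of radius $\rho'$ have smallest radius exactly $\rho-\epsilon$. Let the arena have radius $\rho'+\rs e$. Start near a regular $n$-gon with circumradius in $(\rho,\rho')$. By continuity the smallest radius stays above $\rho-\epsilon$, which exceeds $R$ for large $n$.
\end{proof}

So the linear growth of $D$ in Theorem~\ref{as} is optimal up to a constant factor. The arena above has area of order $n^2$, so for large $n$ it can hold $n$ robots out of each other's range, as Lemma V.3 of \cite{SK1} requires. Consequently, when safety is enforced throughout the motion, the hypotheses of \cite{SK1} alone cannot guarantee encapsulation under any control law, even from a uniformly random safe start. The example concerns only the distance to the boundary. We have not shown that the distance between targets must grow with $n$.

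\section{Conclusion}
One thresholded sensor is enough for memoryless robots to encapsulate well-separated static targets safely. With clearance linear in the swarm size, success is almost sure under asynchrony and noise. Under the hypotheses of Theorem~\ref{poly}, constant clearance gives success with high probability, in time polynomial for a fixed number of targets. That time bound is far from practical: we have not optimized its exponent, and its constant comes from compactness. It remains open whether the spare robots for silent targets can be dispensed with, and whether the dependence on the number of targets can be made polynomial.

\end{document}
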